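\documentclass[english,review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}
\usepackage{times}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{frontmatter}

\title{The power spectra of $\exp(iS/\tau)$ determine the function $S$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
As $\tau\rightarrow0$, the power spectrum of $\exp(iS/\tau)$ converges weakly to the probability density of $S'$, a limit which forgets the order in which the values of $S'$ occur. We prove that the spectra themselves retain this information. Every three times continuously differentiable function $S$ on a closed, bounded interval is determined among all measurable functions, up to an additive constant and a half turn of its graph, by its power spectra for $\tau$ in any interval, however short. Equivalently, $S$ is determined by the distributions of its finite differences. If $S'$ is absolutely continuous and has different values at the two end points, a single spectrum determines the wave function, with the same ambiguities, among all measurable functions of modulus one. Examples show that one jump can destroy the first result, that corners can destroy the second, and that the spectra of two inequivalent smooth functions can agree to all orders in $\tau$.
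\end{abstract}
\end{frontmatter}

\section{Introduction}

A probability density records how often a function takes each value, but not where. Let $S$ be a real function on $\Omega=[b_1,b_2]$, let $L=b_2-b_1$ and write $s=S'$. Gurumoorthy, Rangarajan and Banerjee \cite{GRB} estimate the density of $s(X)$, for $X$ uniform on $\Omega$, by the power spectrum
\begin{equation}
P_\tau^S(u)=\frac{1}{2\pi\tau L}\left|\int_{b_1}^{b_2}\exp\left(\frac{i}{\tau}[S(x)-ux]\right)dx\right|^2
\label{eq:P}
\end{equation}
of the wave function $\phi=\exp(iS/\tau)$. For thrice differentiable $S$ with $S''\neq0$ almost everywhere, they show that the integrals of $P_\tau^S$ over small intervals converge to those of the density as $\tau\rightarrow0$; see \cite{GRC} for higher dimensions. The integration removes the cross terms between stationary points, and the limit removes the end point terms. What remains is unchanged by any rearrangement of $s$.

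We ask how much of $S$ is stored in the discarded terms. Two ambiguities cannot be avoided. The spectrum \eqref{eq:P} is unchanged when a constant is added to $S$, and when $S$ is replaced by its \emph{twin}
\begin{equation}
S^*(x)=-S(b_1+b_2-x),
\end{equation}
whose graph is that of $S$ rotated by a half turn. We write $T\sim S$ if $T-S$ or $T-S^*$ is constant almost everywhere. Theorem~\ref{thm:main} shows that there is no other ambiguity: for $S\in C^3(\Omega)$ and any measurable $T:\Omega\rightarrow\mathbb{R}$,
\begin{equation}
P_\tau^T=P_\tau^S\ \text{ for all $\tau$ in some interval}\quad\Longleftrightarrow\quad T\sim S.
\end{equation}
Theorem~\ref{thm:one} shows that when $s(b_1)\neq s(b_2)$, one arbitrary value of $\tau$ already determines the wave function.

The following points place these results in the literature.
\begin{itemize}
\item A compactly supported function of one variable is usually far from being determined by the modulus of its Fourier transform, since the complex zeros of the transform can be reflected in the real axis \cite{Akutowicz,Walther,GKR}. Even indicator functions of three intervals need not be determined \cite{XiaXu}. The issue here is whether reflecting zeros can preserve the form $\exp(iS/\tau)$.
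\item The closest earlier work is that of Klibanov and his coauthors \cite{Klibanov85,KST,Klibanov06,KK}, which includes uniqueness theorems for a function of known modulus from one Fourier modulus. To our knowledge, those theorems require both of the functions being compared to be smooth, and impose conditions on the phase at the boundary. We take from this work the idea that end point data locate the distant zeros. What is new in Theorem~\ref{thm:one} is that $s$ need only be absolutely continuous and that the competing function is \emph{arbitrary}. Theorem~\ref{thm:main} has \emph{no} end point, analyticity or nondegeneracy condition.
\item Theorem~\ref{thm:main} is not an asymptotic statement. We construct smooth functions $T\not\sim S$ with $P_\tau^T-P_\tau^S=O(\tau^N)$ for every $N$. Stationary phase supplies one step of the proof, but it has to be combined with an exact identity.
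\end{itemize}

\subsection{Motivation from quantum mechanics and optics}

With $\tau$ in the role of Planck's constant, $\phi/\sqrt{L}$ is a state with uniform position density and with momentum density $P_\tau^S$. Pauli's problem asks whether these two densities determine a state. A compactly supported state can have arbitrarily many partners with the same densities \cite{Ismagilov,Jaming}, and no finite family of linear combinations of position and momentum determines every state \cite{FangHou}. Theorem~\ref{thm:one} gives an explicit class of states whose only partner in $L^2(\mathbb{R})$ is the twin.

In optics, $S$ is the wavefront across a slit and $P_\tau^S$ is its far field at wavelength $2\pi\tau$. Using several wavelengths to resolve ambiguities is an old proposal \cite{Gonsalves}, and a count of equations and unknowns for a related multi-wavelength problem is given in \cite{Malm}. Theorem~\ref{thm:main} proves that the patterns from a band of wavelengths determine every $C^3$ wavefront on a slit, up to the two ambiguities above.

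\section{Regularity of functions sharing a power spectrum}

An affine change of the variable $x$ rescales all spectra in the same way. Subtracting one affine function from both $S$ and $T$ translates their spectra equally and preserves the relation $\sim$. Except in Section~\ref{sec:examples}, we may therefore assume in all arguments that
\begin{equation}
\Omega=[0,1],\qquad S(0)=S(1)=0.
\label{eq:normal}
\end{equation}
We put $\lambda=1/\tau$, $s_0=s(0)$ and $s_1=s(1)$. Functions on $\Omega$ are extended by zero in convolutions, and $\mathbf{1}$ is the indicator function of $\Omega$. Define
\begin{equation}
\hat f(\zeta)=\int_0^1f(x)e^{-i\zeta x}dx,\qquad f^\dagger(x)=\overline{f(1-x)}.
\end{equation}
Then $(e^{i\lambda S})^\dagger=e^{i\lambda S^*}$, and the transform of $f^\dagger$ is $e^{-i\zeta}\overline{\hat f(\bar\zeta)}$. With $\phi=e^{i\lambda S}$ and $\psi=e^{i\lambda T}$, the equality $P_\tau^T=P_\tau^S$ says that $|\hat\psi|=|\hat\phi|$ on $\mathbb{R}$. It is thus equivalent to each of the identities
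\begin{eqnarray}
\hat\psi(\zeta)\overline{\hat\psi(\bar\zeta)}&=&\hat\phi(\zeta)\overline{\hat\phi(\bar\zeta)}\qquad(\zeta\in\mathbb{C}),\label{eq:entire}\\
\psi*\psi^\dagger&=&\phi*\phi^\dagger.\label{eq:conv}
\end{eqnarray}

Let $H^j$ be the Sobolev space of functions on $\Omega$ with $j$ derivatives in $L^2$. Let $H^j_{\mathrm{per}}$ be the subspace on which the derivatives of order less than $j$ agree at the two end points. A function $f\in L^2$ lies in $H^j_{\mathrm{per}}$ exactly when $\sum_n n^{2j}|\hat f(2\pi n)|^2<\infty$. We call a set of positive values of $\tau$ \emph{admissible} if it is infinite and bounded away from zero. Every interval of positive length contains such a set.

\begin{lemma}{[}Regularity Lemma{]} \label{lem:reg}
Let $S\in H^1$ satisfy \eqref{eq:normal}, and let $T$ be measurable.
\begin{enumerate}
\item If $P_\tau^T=P_\tau^S$ for one $\tau$, then $\exp(iT/\tau)\in H^1_{\mathrm{per}}$.
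\item If $P_\tau^T=P_\tau^S$ for all $\tau$ in an admissible set, then $T\in H^1$ and the equality holds for all $\tau>0$.
\end{enumerate}
\end{lemma}
Elements of $H^1$ are always identified with their continuous representatives. All lemmas are proved in \ref{sec:lemmas}.

\section{Characteristic function formulation through finite differences}
\label{sec:char}

For $0<h<1$ we have
\begin{equation}
(\phi*\phi^\dagger)(1+h)=\int_0^{1-h}\exp\left(i\lambda[S(x+h)-S(x)]\right)dx,
\end{equation}
and the value at $1-h$ is the complex conjugate. As a function of $\lambda$, the right side is $1-h$ times the characteristic function of $S(X_h+h)-S(X_h)$, where $X_h$ is uniform on $[0,1-h]$. Knowing all the power spectra is therefore the same as knowing the distribution of this finite difference for every step $h$. The limit in \cite{GRB} keeps only the distribution of the derivative.

The first two moments of the finite differences give the following exact relations.

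\begin{lemma}{[}Moment Lemma{]} \label{lem:moment}
In the situation of part 2 of Lemma~\ref{lem:reg}, add a constant to $T$ so that $T(0)=0$, and put $U=T-S$ and $V=T-S^*$. Then $T$, $U$ and $V$ vanish at $0$ and $1$, and
\begin{equation}
T+T^*=S+S^*,\qquad U*V=\mathbf{1}*(UV).
\label{eq:moments}
\end{equation}
If moreover $S\in H^j$ for $j=2$ or $j=3$, and $s_0=s_1$, then $T\in H^j$ and $T'(0)=T'(1)=s_0$.
\end{lemma}

\section{Determination of the function by its power spectra}

\begin{theorem} \label{thm:main}
Let $S,T:\Omega\rightarrow\mathbb{R}$, and suppose that either
\begin{itemize}
\item[(a)] $S\in H^3$ and $T$ is measurable, or
\item[(b)] $S$ and $T$ are thrice differentiable.
\end{itemize}
If $P_\tau^T=P_\tau^S$ for all $\tau$ in an admissible set, then $T\sim S$.
\end{theorem}

Alternative (a) includes every $S\in C^3(\Omega)$. Alternative (b) includes the class studied in \cite{GRB}, and does not need $S''\neq0$ almost everywhere. By Section~\ref{sec:char}, the theorem has the following consequence.

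\begin{corollary}
Let $S\in H^3$ and let $T$ be measurable. Suppose that for every $h\in(0,L)$ the functions $S(x+h)-S(x)$ and $T(x+h)-T(x)$ have the same distribution on $[b_1,b_2-h]$. Then $T\sim S$.
\end{corollary}

\begin{theorem} \label{thm:one}
Let $S$ have an absolutely continuous derivative on $\Omega$, with $s(b_1)\neq s(b_2)$, and let $T$ be measurable. If $P_\tau^T=P_\tau^S$ for one $\tau>0$, then $\exp(iT/\tau)$ agrees almost everywhere with a constant multiple of $\exp(iS/\tau)$ or of $\exp(iS^*/\tau)$. In particular, $T\sim S$ if $T$ is continuous.
\end{theorem}

We need the stationary phase approximation \cite{Olver} up to the order of the end point terms. With only three derivatives available, we control the error in mean square.

\begin{lemma}{[}Expansion Lemma{]} \label{lem:exp}
Let $f\in C^2[0,1]$ be real, with $f'(0)f'(1)\neq0$. Suppose that at each zero of $f'$, the function $f''$ is nonzero and differentiable. Then
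\begin{equation}
\lambda\int_0^1e^{i\lambda f(x)}dx=\sqrt{\lambda}\,A(\lambda)+B(\lambda)+\epsilon(\lambda),
\end{equation}
where
\begin{eqnarray}
A(\lambda)&=&\sum_{x:\,f'(x)=0}\sqrt{\frac{2\pi}{|f''(x)|}}\exp\left(\frac{i\pi}{4}\operatorname{sgn}f''(x)\right)e^{i\lambda f(x)},\label{eq:A}\\
B(\lambda)&=&\frac{e^{i\lambda f(1)}}{if'(1)}-\frac{e^{i\lambda f(0)}}{if'(0)},
\end{eqnarray}
and $R^{-1}\int_R^{2R}|\epsilon(\lambda)|^2d\lambda\rightarrow0$ as $R\rightarrow\infty$.
\end{lemma}

\subsection{Brief exposition of the results}

Suppose first that $s_0\neq s_1$. The periodic extension of $\phi$ has a corner, so its Fourier coefficients behave like a constant multiple of $n^{-2}$. Reflecting the zero of $\hat\phi$ near $2\pi n$ essentially reverses the sign of the $n$th coefficient, and a rough competitor could a priori use any pattern of signs. Because the competitor has modulus one, the spectrum fixes a certain variance near the end points. This variance is a quadratic form in the signs with \emph{positive} entries, and its prescribed value is asymptotically the largest possible. So the signs agree outside a set of density zero. This gives just enough regularity to show that the two wave functions agree near the end points. The transform of their difference then has too many zeros for the length of its support.

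When $s_0=s_1$ there is no corner, and we vary $\tau$ instead. The end point term $B$ is then real, and it is the same for $S$ and $T$. Its interference with the stationary points enters $P_\tau^S$ at order $\sqrt{\tau}$ and reveals $\re A$. The edges of the interval thus serve as a reference wave, as in holography with an extended reference \cite{GF}. The frequencies of $\re A$ give the tangent lines of slope $u$ to the graphs of $S$ and $S^*$, and from these we recover the union of the two graphs. Finally, the second identity in \eqref{eq:moments} prevents $T$ from switching between the graphs.

\subsection{Formal proof}

Case (i) proves Theorem~\ref{thm:one}. It also proves Theorem~\ref{thm:main} when $s_0\neq s_1$, because there $s\in C^1$ and $T$ is continuous by Lemma~\ref{lem:reg}. Case (ii) completes the proof of Theorem~\ref{thm:main}.\\

\noindent\textbf{case (i)}: Let $c=s_0-s_1\neq0$. After dividing $S$ and $T$ by $\tau$, we may take $\phi=e^{iS}$ and $\psi=e^{iT}$. By Lemma~\ref{lem:reg}, $\psi\in H^1_{\mathrm{per}}$, and we multiply it by a constant so that $\psi(0)=\psi(1)=1$. Write
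\begin{equation}
\psi=e^{ip},\qquad\psi^\dagger=e^{iq},
\end{equation}
with real $p,q\in H^1$ and $p(0)=q(0)=0$. Two integrations by parts and the Riemann--Lebesgue lemma give $\hat\phi(2\pi n)=-ic(1+o(1))/(2\pi n)^2$. Hence, for $n\neq0$,
\begin{equation}
\hat\psi(2\pi n)=-\frac{ic\,a_n}{(2\pi n)^2},\qquad\text{where }|a_n|\rightarrow1\text{ as }|n|\rightarrow\infty.
\label{eq:an}
\end{equation}
For $n\geq1$ put $m_n=\frac12\re(a_n+a_{-n})$, so that $\limsup|m_n|\leq1$. Replacing $\psi$ by $\psi^\dagger$ replaces $a_n$ by $-\overline{a_n}$, and $m_n$ by $-m_n$.

\emph{Step 1: a variance is determined by the spectrum.}
Differentiating \eqref{eq:conv} twice on $(0,1)$ gives, almost everywhere,
\begin{equation}
\psi'+(\psi^\dagger)'+\psi'*(\psi^\dagger)'=\phi'+(\phi^\dagger)'+\phi'*(\phi^\dagger)'.
\end{equation}
By the Cauchy--Schwarz inequality both convolutions tend to zero at $0$. Thus, outside a null set,
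\begin{equation}
(\psi+\psi^\dagger)'(x)=i(s_0+s_1)+o(1)\qquad(x\rightarrow0^+).
\label{eq:sumslope}
\end{equation}

Let $Z$ be an exponential random variable with mean one. For a bounded function $f$ on $[0,1)$, extended for this purpose with period one, put
\begin{equation}
M_hf=\mathbb{E}f(hZ)=\frac{\hat f(-i/h)}{h(1-e^{-1/h})},\qquad\Var_hf=\mathbb{E}|f(hZ)-M_hf|^2.
\end{equation}
If $f(x)=f(0)+\kappa x+o(x)$ as $x\rightarrow0^+$, dominated convergence gives
\begin{equation}
\Var_hf=|\kappa|^2h^2+o(h^2)\qquad(h\rightarrow0^+).
\label{eq:varslope}
\end{equation}
By \eqref{eq:conv}, $M_h\psi\,M_h\psi^\dagger=M_h\phi\,M_h\phi^\dagger$. When $|f|=1$ we have $|M_hf|^2=1-\Var_hf$. Applying \eqref{eq:varslope} to $\phi$ and $\phi^\dagger$, we get
\begin{equation}
(1-\Var_h\psi)(1-\Var_h\psi^\dagger)=1-(s_0^2+s_1^2)h^2+o(h^2).
\end{equation}
Both factors lie in $[0,1]$. So both variances are $O(h^2)$, and their sum is $(s_0^2+s_1^2)h^2+o(h^2)$. By \eqref{eq:sumslope} and \eqref{eq:varslope}, $\Var_h(\psi+\psi^\dagger)=(s_0+s_1)^2h^2+o(h^2)$. The parallelogram law now gives $\Var_h(\psi-\psi^\dagger)=c^2h^2+o(h^2)$.

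Since $\sin p+\sin q=O(x)$ by \eqref{eq:sumslope}, the real part of $\psi-\psi^\dagger$ near $0$ is
\begin{equation}
\cos p-\cos q=-\frac{(\sin p+\sin q)(\sin p-\sin q)}{\cos p+\cos q}=o(x).
\end{equation}
Therefore the imaginary part $g=\sin p-\sin q$ satisfies
\begin{equation}
\Var_hg=c^2h^2+o(h^2).
\label{eq:varg}
\end{equation}

\emph{Step 2: this variance is extremal.}
The $n$th Fourier coefficient of $\psi-\psi^\dagger$ is $2i\im\hat\psi(2\pi n)$. From \eqref{eq:an} and $g(0)=0$ we obtain
\begin{equation}
g(x)=c\sum_{n\geq1}m_n\frac{1-\cos2\pi nx}{\pi^2n^2}.
\label{eq:g}
\end{equation}
If every $m_n$ is replaced by $1$, the right side becomes $cx(1-x)$ on $[0,1]$. Using $\mathbb{E}\cos\xi Z=(1+\xi^2)^{-1}$, we compute $\Cov(\cos\xi Z,\cos\eta Z)=\xi^2\eta^2k(\xi,\eta)$, where
\begin{equation}
k(\xi,\eta)=\frac{5+\xi^2+\eta^2}{(1+\xi^2)(1+\eta^2)(1+(\xi-\eta)^2)(1+(\xi+\eta)^2)}>0.
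\end{equation}
Put $\omega_h(n,l)=16h^2k(2\pi nh,2\pi lh)$. Then $\Var_hg=c^2h^2\sum_{n,l\geq1}\omega_h(n,l)m_nm_l$. By \eqref{eq:varg}, and by \eqref{eq:varslope} applied to $cx(1-x)$,
\begin{equation}
\sum_{n,l\geq1}\omega_h(n,l)m_nm_l\rightarrow1,\qquad\sum_{n,l\geq1}\omega_h(n,l)\rightarrow1.
\label{eq:extremal}
\end{equation}
For $\xi,\eta\geq0$ we have $k(\xi,\eta)\leq5/(1+\eta^2)$, so each row and column of $\omega_h$ has sum $O(h)$. Since $\limsup|m_n|\leq1$, it follows that $\sum\omega_h(n,l)(m_nm_l-1)_+\rightarrow0$. Together with \eqref{eq:extremal}, this gives
\begin{equation}
\sum_{n,l\geq1}\omega_h(n,l)\,|1-m_nm_l|\rightarrow0.
\end{equation}
Take $h=1/N$. As $k$ has a positive minimum on $[0,2\pi]^2$, we conclude that $N^{-2}\sum_{n,l\leq N}|1-m_nm_l|\rightarrow0$. The averages $\mu_N=N^{-1}\sum_{n\leq N}m_n$ therefore satisfy $\mu_N^2\rightarrow1$. Also $\mu_{N+1}-\mu_N\rightarrow0$, so $\mu_N$ converges to $1$ or to $-1$. Replacing $\psi$ by $\psi^\dagger$ if necessary, we assume that $\mu_N\rightarrow1$. Then
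\begin{equation}
\frac1N\sum_{0<|n|\leq N}|a_n-1|^2=\frac1N\sum_{0<|n|\leq N}(|a_n|^2+1)-4\mu_N\rightarrow0.
\label{eq:density}
\end{equation}
In particular $N^{-1}\sum_{n\leq N}|m_n-1|^2\rightarrow0$. We shall show that $\psi=\phi$.

\emph{Step 3: the competitor has the correct end slopes in the mean.}
By \eqref{eq:g}, the following identity holds in $L^2(0,1)$:
\begin{equation}
g'(x)-c(1-2x)=2c\sum_{n\geq1}(m_n-1)\frac{\sin2\pi nx}{\pi n}.
\end{equation}
Let $t\rightarrow0^+$. On $[0,t]$, the terms with $n\leq1/t$ contribute at most $4|c|t\sum_{n\leq1/t}|m_n-1|=o(1)$. The sum of the other terms has squared $L^2$ norm $O(\sum_{n>1/t}|m_n-1|^2n^{-2})$, which is $o(t)$ by summation over dyadic blocks. Hence $\int_0^t|g'-c|=o(t)$. Now $g'=p'\cos p-q'\cos q$, while $p'\cos p+q'\cos q=s_0+s_1+o(1)$ by \eqref{eq:sumslope}. Since $\cos p$ and $\cos q$ tend to $1$ at $0$,
\begin{equation}
\int_0^t\left(|p'-s_0|+|q'-s_1|\right)dx=o(t).
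\label{eq:lebesgue}
\end{equation}

\emph{Step 4: the wave functions agree near the end points.}
Put $\alpha=\psi-\phi$. Equation~\eqref{eq:conv} says that $\alpha*\psi^\dagger+\alpha^\dagger*\phi=0$. Differentiating once on $(0,1)$,
\begin{equation}
\alpha+\alpha^\dagger+\alpha*(\psi^\dagger)'+\alpha^\dagger*\phi'=0.
\label{eq:volterra}
\end{equation}
We have $\alpha=iv\,e^{i(p+S)/2}$ and $\alpha^\dagger=iw\,e^{i(q+S^*)/2}$ with the real functions
\begin{equation}
v=2\sin\frac{p-S}{2},\qquad w=2\sin\frac{q-S^*}{2}.
\end{equation}
By \eqref{eq:lebesgue}, $p$ and $S$ equal $s_0x+o(x)$, while $q$ and $S^*$ equal $s_1x+o(x)$. So
\begin{equation}
K(t)=\sup_{0<x\leq t}\frac{\max(|v(x)|,|w(x)|)}{x}
\end{equation}
is finite and nondecreasing, and $|v|,|w|\leq tK(t)$ on $[0,t]$. Divide \eqref{eq:volterra} by $i$ and use \eqref{eq:lebesgue} in the first convolution. The result is
\begin{equation}
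(1+is_0t)v(t)+(1+is_1t)w(t)+is_1\int_0^tv+is_0\int_0^tw=o(t^2)K(t).
\end{equation}
The real part gives $v(t)+w(t)=o(t^2)K(t)$. Substituting this in the imaginary part gives
\begin{equation}
c\left(tv(t)-\int_0^tv\right)=o(t^2)K(t).
\end{equation}
Since $c\neq0$ and $\int_0^t|v|\leq t^2K(t)/2$, both $|v(t)|$ and $|w(t)|$ are at most $(\frac12+o(1))\,tK(t)$. For some $\delta\in(0,\frac12)$ we therefore have $K(\delta)\leq\frac34K(\delta)$, that is, $K(\delta)=0$. Thus $\alpha$ and $\alpha^\dagger$ vanish on $[0,\delta]$, and $\alpha$ is supported in $[\delta,1-\delta]$.

\emph{Step 5: counting common zeros.}
Let $G(\zeta)=i\zeta\hat\psi(\zeta)=1-e^{-i\zeta}+\widehat{\psi'}(\zeta)$. By the Riemann--Lebesgue lemma, $G(2\pi n+z)\rightarrow1-e^{-iz}$ locally uniformly in $z$ as $|n|\rightarrow\infty$. By Rouch\'e's theorem, for large $|n|$ the function $\hat\psi(2\pi n+z)$ has exactly one zero $z_n^\psi$ in $|z|\leq1$, and $z_n^\psi\rightarrow0$. The derivatives also converge, so $G(2\pi n)=-(i+o(1))z_n^\psi$. The same argument applies to $\phi$, and \eqref{eq:an} yields
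\begin{equation}
z_n^\psi=\frac{ic\,a_n}{2\pi n}(1+o(1)),\qquad z_n^\phi=\frac{ic}{2\pi n}(1+o(1)).
\end{equation}
By \eqref{eq:entire}, $z_n^\psi$ equals $z_n^\phi$ or its complex conjugate. The second alternative forces $a_n=-1+o(1)$, so by \eqref{eq:density} it occurs only on a set of integers of density zero. Every other large $|n|$ gives a zero of $\hat\alpha$. If $\alpha\neq0$, the number $\nu(r)$ of zeros of $\hat\alpha$ in $|\zeta|\leq r$ is therefore at least $(1-o(1))r/\pi$.

On the other hand, Step 4 gives $|e^{i\zeta/2}\hat\alpha(\zeta)|\leq2\exp\left((\frac12-\delta)|\im\zeta|\right)$. If $\alpha\neq0$, Jensen's formula then gives
\begin{equation}
\int_1^R\frac{\nu(r)}{r}dr\leq(1-2\delta)\frac{R}{\pi}+O(1),
\end{equation}
which contradicts the lower bound. Hence $\psi=\phi$, and Theorem~\ref{thm:one} is proved.\\

\noindent\textbf{case (ii)}: Assume the hypotheses of Theorem~\ref{thm:main}, with $s_0=s_1$. By Lemma~\ref{lem:reg}, the spectra agree for all $\tau$. Normalize $T$ and define $U,V$ as in Lemma~\ref{lem:moment}. Apply that lemma with $j=3$ under (a), and with $j=2$ under (b). In either case, each of the four functions $S,S^*,T,T^*$ is $C^2$, has a third derivative almost everywhere, and has value $0$ and slope $s_0$ at both end points. Define
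\begin{equation}
\mathcal{C}=\{0,s_0\}\cup\{S'(x):S''(x)=0\}\cup\{T'(x):T''(x)=0\}.
\end{equation}
This set is compact, and it is null by Sard's theorem. A function and its twin have the same critical slopes. Let $\mathcal{N}$ be the set of slopes which one of the four functions takes at a point where it has no third derivative. This set is null as well, since the first derivatives are Lipschitz.

For $u\notin\mathcal{C}$ and $W\in\{S,S^*,T,T^*\}$, the equation $W'(x)=u$ has finitely many solutions, all of them interior. Put
\begin{equation}
\mathcal{L}_u(W)=\left\{W(x)-u\left(x-\tfrac12\right):W'(x)=u\right\}.
\end{equation}
These are the heights, above the midpoint, of the tangent lines of slope $u$.

\emph{Step 1: the tangent lines are determined.}
Fix $u\notin\mathcal{C}\cup\mathcal{N}$. Apply Lemma~\ref{lem:exp} to $f(x)=W(x)-u(x-\frac12)$, and call the sum \eqref{eq:A} $A_W$. Passing to the twin replaces $f(x)$ by $-f(1-x)$, so $A_{W^*}=\overline{A_W}$. For all four functions the end point term is the same real function
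\begin{equation}
B(\lambda)=\frac{2\sin(\lambda u/2)}{u-s_0},
\end{equation}
and it has isolated zeros because $u\neq0$. Equality of the spectra at $u$ says that $|\sqrt{\lambda}A_S+B+\epsilon_S|^2=|\sqrt{\lambda}A_T+B+\epsilon_T|^2$. Expanding and dividing by $\sqrt{\lambda}$, we get
\begin{equation}
\frac1R\int_R^{2R}\left|\sqrt{\lambda}\left(|A_S|^2-|A_T|^2\right)+2B\re(A_S-A_T)\right|d\lambda\rightarrow0.
\label{eq:mean}
\end{equation}
A finite sum $Q(\lambda)=\sum\gamma_je^{i\lambda\theta_j}$ with distinct real frequencies is bounded, and its mean square over $[R,2R]$ tends to $\sum|\gamma_j|^2$. It therefore vanishes identically if the mean of $|Q|$ tends to zero. By \eqref{eq:mean}, the mean of the absolute value of $|A_S|^2-|A_T|^2$ is $O(R^{-1/2})$, so this difference vanishes. A second use of \eqref{eq:mean} shows that $B\re(A_S-A_T)$ vanishes. Hence
\begin{equation}
A_S+A_{S^*}=A_T+A_{T^*}.
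\end{equation}
Every coefficient in \eqref{eq:A} has positive real part, so no frequency can cancel on either side. Comparing frequencies gives
\begin{equation}
\mathcal{L}_u(S)\cup\mathcal{L}_u(S^*)=\mathcal{L}_u(T)\cup\mathcal{L}_u(T^*)\qquad(u\notin\mathcal{C}\cup\mathcal{N}).
\label{eq:tangents}
\end{equation}

\emph{Step 2: the curved parts of the graphs are determined.}
Let $W$ be one of the four functions, and suppose that $u_0=W'(y)\notin\mathcal{C}$. We claim that $U(y)V(y)=0$.

By the inverse function theorem and compactness, for $u$ near $u_0$ the points at which any one of the four functions has slope $u$ are given by finitely many $C^1$ branches $x_k(u)$. The corresponding heights $\ell_k(u)$ satisfy
\begin{equation}
\ell_k'(u)=\tfrac12-x_k(u).
\label{eq:legendre}
\end{equation}
Let $\ell$ be the height along the branch of $W$ through $y$. By \eqref{eq:tangents}, for almost every $u$ near $u_0$, $\ell(u)$ is one of the finitely many heights $\ell_k(u)$ of the other pair of functions. A single index $k$, belonging to a function $\widetilde W$ of that pair, must occur along a sequence of distinct values $u\rightarrow u_0$. Then $\ell$ and $\ell_k$ have the same value and the same derivative at $u_0$. By \eqref{eq:legendre} this gives $x_k(u_0)=y$, and then $\widetilde W(y)=W(y)$. By the first identity in \eqref{eq:moments}, $W-\widetilde W$ is one of $\pm U,\pm V$. This proves the claim.

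\emph{Step 3: the remaining parts are determined.}
Suppose that the open set $\mathcal{G}=\{x:U(x)V(x)\neq0\}\subset(0,1)$ is not empty. By Step 2, on $\mathcal{G}$ the four derivatives take their values in $\mathcal{C}$, which contains no interval. They are therefore constant on each component of $\mathcal{G}$, and $U$ and $V$ are affine there.

Let $(y_1,y_2)$ be a component. Each of its ends is a zero of $U$ or $V$, and a nonzero affine function has at most one zero. Exchanging the names $U$ and $V$ if necessary, we have $U(y_1)=V(y_2)=0$, with $U'(y_1)\neq0$ and $V(y_1)\neq0$. Since $V(0)=0$, it follows that $y_1>0$ and that $UV\neq0$ immediately to the left of $y_1$. So $y_1$ is the right end of another component $(y_0,y_1)$. As $U$ and $V$ are $C^1$, they are given on this component by the same affine expressions, which vanish only at $y_1$ and $y_2$ respectively. Then $U(y_0)V(y_0)\neq0$, a contradiction. Hence $UV=0$ on $\Omega$.

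\emph{Step 4: no switching occurs.}
The second identity in \eqref{eq:moments} now reads $U*V=0$. The product of the entire functions $\hat U$ and $\hat V$ vanishes, so one of them vanishes identically. Thus $T=S$ or $T=S^*$, and Theorem~\ref{thm:main} is proved.
\qed

\section{Counterexamples}
\label{sec:examples}

Our first example uses the familiar device of reflecting one factor of a convolution \cite{RS}. It shows that Theorem~\ref{thm:main} fails for a function which is smooth apart from one arbitrarily small jump.

\begin{proposition}
Let $\Omega=[0,3]$ and $\kappa\neq0$, and put $S_\pm(x)=\kappa\mathbf{1}_{[2,3]}(x)\pm\sin^2\pi x$. Then $S_+$ and $S_-$ have the same power spectrum for every $\tau$, but $S_-\not\sim S_+$.
\end{proposition}

\noindent\emph{Proof.} The Fourier transform of $e^{i\lambda S_\pm}$ is
\begin{equation}
\left(1+e^{-i\xi}+e^{i\lambda\kappa-2i\xi}\right)\int_0^1\exp\left(\pm i\lambda\sin^2\pi x-i\xi x\right)dx.
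\end{equation}
The two integrals have the same modulus, because $\pm\sin^2\pi x$ are twins on $[0,1]$. Neither $S_--S_+=-2\sin^2\pi x$ nor $S_--S_+^*=\kappa(\mathbf{1}_{[0,1]}+\mathbf{1}_{[2,3]})$ is constant.
\qed\\

The next example shows that the absolute continuity of $s$ cannot be dropped from Theorem~\ref{thm:one}, even if the spectra are known along a sequence $\tau\rightarrow0$.

\begin{proposition}
There are continuous, piecewise linear functions $T\not\sim S$, with $s(b_1)\neq s(b_2)$, such that $P_\tau^T=P_\tau^S$ for $\tau=1,\frac13,\frac15,\ldots$.
\end{proposition}

\noindent\emph{Proof.} Let $d=2\pi+1$. Let $\theta$ be the continuous function on $[0,d]$ with $\theta(0)=0$ which has slope $0$ on $[\frac\pi2,\frac\pi2+1]$ and slope $1$ elsewhere, so that $\theta(d)=2\pi$. On $\Omega=[0,2d]$, put $S(x)=\theta(x)$ for $x\leq d$ and $S(x)=2\pi-\theta(x-d)$ for $x\geq d$, and let $T=-S$. The end slopes of $S$ are $1$ and $-1$. The relation $T\sim S$ would force $S(x)=S(2d-x)$. This is false, since the two flat pieces of $S$ lie at the heights $\frac\pi2$ and $\frac{3\pi}2$.

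Let $\lambda$ be an odd integer and put $y=\lambda^{-1}\sin\lambda\theta$ on $[0,d]$. Then $y(0)=y(d)=0$. Moreover $y'=\cos\lambda\theta$, because $\cos\lambda\theta=0$ on the flat piece. Hence $e^{\pm i\lambda\theta}=y'\pm i\lambda y$, and the Fourier transform of $e^{\pm i\lambda S}$ is
\begin{equation}
i\left[(\xi\pm\lambda)+(\xi\mp\lambda)e^{-id\xi}\right]\int_0^dy(x)e^{-i\xi x}dx.
\end{equation}
For real $\xi$, its modulus does not depend on the sign.
\qed\\

The last example shows that no expansion of the spectrum in powers of $\tau$ can replace Step 4 of case (ii).

\begin{proposition}
There are functions $S_-\not\sim S_+$ in $C^\infty[-1,1]$ such that, for every $N$,
\begin{equation}
\left|P_\tau^{S_+}(u)-P_\tau^{S_-}(u)\right|\leq C_N\,\tau^N(1+|u|)^{-N}\qquad(u\in\mathbb{R},\ 0<\tau\leq1).
\end{equation}
\end{proposition}

\noindent\emph{Proof.} Choose nonzero, even, smooth functions $\sigma_1$ and $\sigma_2$, supported in $\{|x|\leq\frac14\}$ and $\{\frac34\leq|x|\leq\frac45\}$ respectively, with $|\sigma_j'|\leq\frac16$. Put $S_\pm=x^3+\sigma_1\pm\sigma_2$. Then $S_--S_+=-2\sigma_2$ and $S_--S_+^*=2\sigma_1$, so $S_-\not\sim S_+$. For $j=1,2$ define
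\begin{equation}
I_0=\int_{-1}^1e^{i\lambda(x^3-ux)}dx,\qquad I_j=\int_{-1}^1e^{i\lambda(x^3-ux)}\left(e^{i\lambda\sigma_j}-1\right)dx.
\end{equation}
The substitution $x\mapsto-x$ shows that $I_0$ is real and that changing the sign of $\sigma_2$ conjugates $I_2$. Therefore
\begin{equation}
4\pi\tau\left(P_\tau^{S_+}-P_\tau^{S_-}\right)=|I_0+I_1+I_2|^2-|I_0+I_1+\overline{I_2}|^2=4\im I_1\,\im I_2.
\end{equation}
Insert in $I_j$ a smooth cutoff equal to one on the support of $\sigma_j$, supported in $\{|x|<\frac13\}$ for $j=1$ and in $\{\frac23<|x|<1\}$ for $j=2$. Then $I_j$ is a difference of two oscillatory integrals with no end point terms. The derivatives of their phases are at most $\frac12-u$ for $j=1$ and at least $1-u$ for $j=2$. Repeated integration by parts gives the bound $C_N\tau^N(1+|u|)^{-N}$, for every $N$, for $I_1$ when $u\geq\frac34$ and for $I_2$ when $u\leq\frac34$. The other factor is bounded.
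\qed

\section{Discussion}

The power spectrum of $\exp(iS/\tau)$ carries information at several levels. Its weak limit is the density of the derivative \cite{GRB}. When the end slopes agree, its term of order $\sqrt{\tau}$ gives the tangent lines to the graphs of $S$ and its twin. The choice between the two graphs on different parts of $\Omega$ can be invisible to all orders in $\tau$, and is nevertheless fixed by the exact spectra. When the end slopes differ, one spectrum contains all of this information.

These are uniqueness results, and we have proved no stability estimate. We do not know whether finitely many values of $\tau$ suffice for every smooth $S$ with equal end slopes. Nor do we know whether Theorem~\ref{thm:main} holds for all continuous functions, although Section~\ref{sec:examples} shows that a single jump is too much. The natural next case is a function on a disc, where the whole boundary circle would have to serve as the reference wave.

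\appendix
\section{Proof of Lemmas}
\label{sec:lemmas}

\noindent\emph{1. Proof of Regularity Lemma}\\
By \eqref{eq:normal}, $\phi=e^{i\lambda S}$ lies in $H^1_{\mathrm{per}}$. Since $|\hat\psi(2\pi n)|=|\hat\phi(2\pi n)|$ for all $n$, so does $\psi=e^{i\lambda T}$. This is part 1.

In part 2, the values $\lambda=1/\tau$ form a bounded infinite set $\Lambda$. Fix $\lambda_0\in\Lambda$. By part 1 there is a real $T_0\in H^1$ with $e^{i\lambda_0T}=e^{i\lambda_0T_0}$ almost everywhere. Outside a null set, $\Delta=T-T_0$ then takes countably many values. For each $\lambda\in\Lambda$ we have $e^{i\lambda\Delta}\in H^1$, again by part 1. The derivative of an $H^1$ function vanishes almost everywhere on each level set, so $e^{i\lambda\Delta}$ is constant. If $\Delta$ took two values $d\neq d'$ on sets of positive measure, we would have $\lambda(d-d')\in2\pi\mathbb{Z}$ for every $\lambda\in\Lambda$. This is impossible for a bounded infinite set. Hence $\Delta$ is constant almost everywhere and $T\in H^1$.

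In particular $T$ is bounded. At each point, both sides of \eqref{eq:conv} are then entire functions of $\lambda$, if we write $\phi^\dagger=e^{i\lambda S^*}$ and $\psi^\dagger=e^{i\lambda T^*}$. They agree on $\Lambda$, and hence for all $\lambda$.
\qed\\

\noindent\emph{2. Proof of Moment Lemma}\\
Expand $e^{i\lambda T}*e^{i\lambda T^*}=e^{i\lambda S}*e^{i\lambda S^*}$ in powers of $\lambda$. The first order gives $\mathbf{1}*(T+T^*)=\mathbf{1}*(S+S^*)$, so $T+T^*=S+S^*$. At $x=0$ this gives $T(1)=0$, and so $T,U,V$ vanish at both end points. It also gives $U^*=-U$, that is, $U(1-x)=U(x)$. The second order gives
\begin{equation}
\mathbf{1}*\left(T^2+(T^*)^2-S^2-(S^*)^2\right)+2\left(T*T^*-S*S^*\right)=0.
\end{equation}
Substituting $T^*=S+S^*-T$ turns the first bracket into $2UV$ and the second into $-U*V$. This proves \eqref{eq:moments}.

The transform of $\mathbf{1}$ vanishes at $2\pi n$ for $n\neq0$, so $\hat U(2\pi n)\hat V(2\pi n)=0$ for these $n$. Put $D=V-U$, that is, $D(x)=S(x)+S(1-x)$. Then $\hat U(2\pi n)$ equals $0$ or $-\hat D(2\pi n)$. Suppose that $S\in H^j$ and $s_0=s_1$. Then $D$ and $D'$ vanish at both end points, and $D''(0)=D''(1)$ if $j=3$. Hence $D\in H^j_{\mathrm{per}}$. It follows that $U\in H^j_{\mathrm{per}}$ and $T=S+U\in H^j$. Finally, $U'(0)=U'(1)$ by periodicity and $U'(0)=-U'(1)$ by symmetry, so both numbers vanish.
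\qed\\

\noindent\emph{3. Proof of Expansion Lemma}\\
The zeros of $f'$ are isolated and interior, and hence finite in number. Around each of them choose a smooth cutoff which equals one near the zero and is supported in a small interior interval on which $f''\neq0$. Let $\chi_0$ be one minus the sum of these cutoffs. Integration by parts gives
\begin{equation}
\lambda\int_0^1\chi_0e^{i\lambda f}dx=B(\lambda)-\int_0^1\left(\frac{\chi_0}{if'}\right)'e^{i\lambda f}dx.
\end{equation}
The last integral tends to zero, by the substitution $v=f(x)$ on each interval of monotonicity and the Riemann--Lebesgue lemma.

Now consider one stationary point, with cutoff $\chi$. After a translation, the removal of a constant phase and possibly a complex conjugation, we may assume that the point is $0$, that $f(0)=0$ and that $a=f''(0)>0$. Put $b=f'''(0)$, and let $x_-(v)<0<x_+(v)$ be the nearby solutions of $f(x)=v$. Then
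\begin{equation}
\int\chi e^{i\lambda f}dx=\int_0^\infty\rho(v)e^{i\lambda v}dv,\qquad\rho(v)=\sum_\pm\frac{\chi(x_\pm(v))}{|f'(x_\pm(v))|},
\end{equation}
where $\rho$ is $C^1$ on $(0,\infty)$ and vanishes for large $v$. Integrate the expansion $f''(x)=a+bx+o(x)$ twice, and put $y=\pm\sqrt{2v/a}$. As $v\rightarrow0^+$ we obtain
\begin{equation}
x_\pm=y-\frac{by^2}{6a}+o(y^2),\qquad|f'(x_\pm)|=a|y|\left(1+\frac{by}{3a}+o(y)\right).
\end{equation}
Near $v=0$ we have $\rho'=-\sum_\pm f''(x_\pm)/|f'(x_\pm)|^3$. The terms containing $b$ are odd in $y$, so they cancel in the sums for $\rho$ and $\rho'$. Thus
\begin{equation}
\rho(v)=\sqrt{\frac2a}\,v^{-1/2}+o(1),\qquad\rho'(v)=-\frac12\sqrt{\frac2a}\,v^{-3/2}+o(1/v).
\end{equation}
Define $r(v)=\rho(v)-\sqrt{2/a}\,v^{-1/2}e^{-v}$ for $v>0$, and $r(v)=0$ otherwise. The subtracted function contributes
\begin{equation}
\sqrt{\frac2a}\int_0^\infty v^{-1/2}e^{-(1-i\lambda)v}dv=\sqrt{\frac{2\pi}{a\lambda}}\,e^{i\pi/4}+O(\lambda^{-3/2}),
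\end{equation}
which gives the corresponding term of \eqref{eq:A}. We have $r(v)=o(1)$ and $r'(v)=o(1/v)$ as $v\rightarrow0^+$, and both functions decay exponentially. Splitting the next integral at $v=h$, we get
\begin{equation}
\int_{\mathbb{R}}|r(v+h)-r(v)|^2dv\leq o(h)+h^2\int_h^\infty|r'(v)|^2dv=o(h).
\end{equation}
Take $h=1/R$ and let $J(\lambda)=\int r(v)e^{i\lambda v}dv$. Since $|e^{-i\lambda h}-1|$ is bounded below on $[R,2R]$, Plancherel's theorem gives $\int_R^{2R}|J|^2d\lambda=o(1/R)$. Hence $R^{-1}\int_R^{2R}|\lambda J(\lambda)|^2d\lambda\rightarrow0$. Summing over the stationary points completes the proof.
\qed

\end{document}
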